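# Conformal predictive distributions beyond the root-n rate in Gaussian linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how closely a predictive distribution that is exactly valid for all IID data can follow the classical Student predictive distribution when the Gaussian linear model holds. For the Least Squares Prediction Machine, the Kolmogorov distance between the two is of order $n^{-1/2}$. We assume a fixed number of attributes and IID objects whose distribution is bounded, is non-atomic, and has a nonsingular second-moment matrix. For $(\log n)/n\ll\epsilon\le n^{-1/2-c_0}$, with $c_0>0$ fixed, we show that the smallest possible probability of the distance exceeding $\epsilon$ is
$$(1+o(1))\,\frac{\log(1/(n\epsilon^2))}{4n\epsilon}.$$
The lower bound covers all exactly valid predictive systems, and an explicit conformal predictive system attains it. Consequently, accuracy $\epsilon$ is achievable with probability tending to one if and only if $n\epsilon/\log n\to\infty$. The probability is over both the training data and the test object: a vanishing fraction of test objects receives predictions that are only guaranteed to be consistent.

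**Keywords** Conformal prediction · Least Squares · Lower bounds · Predictive distributions · Superefficiency

## 1 Introduction

This paper studies how much a predictive distribution must lose in order to be valid under the general IID model. Vovk et al. (2019a) introduced conformal predictive distributions and the Least Squares Prediction Machine (LSPM). They compared the LSPM with oracles that are only required to be valid under the Gaussian linear model. Their Theorems 2 and 3 show that the difference, multiplied by $\sqrt n$, tends to a nondegenerate Gaussian process. One might expect that another method could at best reduce the variance of this process. We show that for bounded, non-atomic IID objects the limit can be made zero, and that the real barrier is at $(\log n)/n$.

Section 2 recalls the definitions. In Sect. 3 we construct the *balanced LSPM*, a conformal predictive system that uses a small fraction of the observations to even out the residuals of the others. Section 4 states the main results: a lower bound for every exactly valid system, and an upper bound for the balanced LSPM with the same constant. It also explains why the improvement holds in probability but not in mean. The proofs are in Sect. 5, and Sect. 6 lists open questions.

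Vovk et al. (2019a) attribute the question of the price of validity to Burnaev and Wasserman; Burnaev and Vovk (2014) studied it for prediction intervals. Vovk et al. (2019b, Section 5) showed that conformalizing even the true conditional distribution function leaves an error of order $n^{-1/2}$. We know of no exactly valid predictive system previously shown to approach these oracles faster. Tibshirani et al. (2026) derive optimality properties of conformal prediction from testing theory, but for a different criterion, the expected size of a prediction set.

The idea of exploiting marginal validity by treating some test objects badly is known. The "prejudicial trick" of Min et al. (2026) shortens prediction intervals at one confidence level by occasionally outputting the empty set. Here validity must be exact at all levels simultaneously, and every output must be monotonic in the label. Our lower bound borrows the exponential mechanism of McSherry and Talwar (2007), used as in the "monitor" argument of Bassily et al. (2016).

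## 2 Predictive systems and the oracle

An observation $z_i=(x_i,y_i)$ consists of an object $x_i\in\mathbb R^p$ and a label $y_i\in\mathbb R$, where $p\ge1$ is fixed. Put $N:=n+1$. We are given training observations $z_1,\dots,z_n$ and a test object $x_N$.

Following Vovk et al. (2019a), a *randomized predictive system* (RPS) is, for each $n$, a measurable function
$$Q_n(y,\tau)=Q(z_1,\dots,z_n,(x_N,y),\tau)\in[0,1],\qquad \tau\in[0,1],$$
with two properties.

**R1** For all data, $Q_n$ is nondecreasing in $y$ and in $\tau$, with $Q_n(-\infty,0)=0$ and $Q_n(\infty,1)=1$.

**R2** If $z_1,\dots,z_N$ are IID from any distribution and $\tau$ is an independent uniform variable, then $Q_n(y_N,\tau)$ is uniform on $[0,1]$.

Suppose scores $\alpha_1,\dots,\alpha_N$ are computed from $z_1,\dots,z_n,(x_N,y)$ in such a way that permuting the observations permutes the scores. Then
$$Q_n(y,\tau):=\frac{\#\{i:\alpha_i<\alpha_N\}+\tau\,\#\{i:\alpha_i=\alpha_N\}}{N}\tag{1}$$
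satisfies R2. If it also satisfies R1, it is a *conformal predictive system* (CPS). It has *thickness* $1/N$ if $Q_n(y,1)-Q_n(y,0)=1/N$ for all but finitely many $y$. The choice $\alpha_i=y_i$ gives the *Dempster–Hill procedure*, a CPS of this thickness.

Let $\bar H$ be the hat matrix of all $N$ objects, with diagonal entries $h_i$. Let $e$ be the vector of Least Squares residuals of all $N$ observations, and put $\nu:=N-p$. When the objects span $\mathbb R^p$, all $h_i<1$, and $e\ne0$, define
$$v:=\sqrt\nu\,\frac{e}{\|e\|},\qquad r_i:=\frac{v_i}{\sqrt{1-h_i}},\qquad a_i:=N\Phi(r_i),\tag{2}$$
where $\Phi$ is the standard Gaussian distribution function. The *studentized LSPM* is (1) with $\alpha_i=r_i$.

Let $X$ be the training data matrix and $g:=x_N'(X'X)^{-1}x_N$. Let $\hat y$ and $\hat\sigma^2$ be the Least Squares prediction at $x_N$ and the unbiased variance estimate, both computed from the training data. *Oracle I* outputs the distribution function $Q^{\rm I}_n$ of $\hat y+\hat\sigma\sqrt{1+g}\;t_{n-p}$, where $t_{n-p}$ has Student's distribution. We measure the efficiency of an RPS by
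$$D_n:=\sup_{y\in\mathbb R}\,\bigl|Q_n(y,\tau)-Q_n^{\rm I}(y)\bigr|,$$
setting $D_n:=1$ if the oracle is undefined.

## 3 The balanced least squares prediction machine

Call a sequence $\epsilon=\epsilon_n$ *admissible* if $n\epsilon_n/\log n\to\infty$ and, for some $c_0>0$, eventually $\epsilon_n\le n^{-1/2-c_0}$. For such a sequence put
$$M:=n\epsilon,\qquad L:=\log\frac1{n\epsilon^2},\qquad \delta=\delta_n:=\frac{L}{4M}.\tag{3}$$
Then $L\asymp\log n$, $M\asymp(\log n)/\delta$, $\delta\to0$, and eventually $\delta\ge n^{-1/2}$.

The idea is as follows. Up to a bounded error, $NQ_n^{\rm I}(y)$ equals $a_N$, whereas the LSPM reports the rank of $a_N$. The two differ because the points $a_i$ are spread unevenly over $[0,N]$. We leave most of them in place (class 0) and move a fraction of about $\delta$ (class 2) into the gaps. If the other points are regarded as arrivals at a queue with unit service rate, class 2 fills the idle time. A reserve (class 1) moves only when class 2 is insufficient.

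The parameters are
$$K:=\min(1/\delta,\log n)^{1/20},\quad \gamma:=\frac{\delta}{K^2},\quad b:=\frac{\log n}{K^4\delta^2},\quad M_j:=\Bigl(1-\frac jK\Bigr)M\quad(j=1,2,3).$$
Note that $K\to\infty$. The class sizes are
$$m_2:=\lceil(1+5/K)\delta N\rceil,\qquad m_1:=\lceil K^3\delta N\rceil,\qquad m_0:=N-m_1-m_2.$$
Put $\pi_c:=m_c/N$, $\omega_0:=\omega_1:=\pi_1/4$, $\omega_2:=\pi_2/4$, and $\psi(r):=Kr+r|r|/2$. We write $\operatorname{med}$ for the median of three numbers. The $N$ objects are *regular* if they are distinct, span $\mathbb R^p$, and satisfy $\max_ih_i\le K/N$.

**Algorithm 1** (Balanced LSPM)

1. If $n<n_0$ or the objects are not regular, set $\alpha_i:=y_i$ and go to step 6. Otherwise, if $e=0$, set all $\alpha_i:=0$ and go to step 6.
2. Sort the objects lexicographically. The first $m_2$ form class 2, the next $m_1$ form class 1, and the rest form class 0.
3. For each class $c$ and $t\in\mathbb R$, let $F_c(t)$ be the number of $i$ in the class with $a_i\le t$. Set
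$$W_c(t):=F_c(t)-\pi_c\operatorname{med}(0,t,N),\qquad \bar W_c(t):=\frac1b\int_t^{t+b}W_c(s)\,ds,$$
$$A_c(t):=\pi_ct+\sup_{s\in\mathbb R}\bigl(\bar W_c(s)-\omega_c|t-s|\bigr).$$
4. Set $B_0:=A_0$ and
$$V(t):=t-A_0(t)-A_1(t),\qquad B_2(t):=\sup_{s\le t}\bigl(V(s)+\gamma(t-s)\bigr)-M_1,$$
$$Z(t):=t-A_0(t)-\operatorname{med}(0,B_2(t),m_2),\qquad B_1:=\operatorname{med}(Z-M_1,\,A_1,\,Z+M_1).$$
5. For $i$ in class $c$, set
$$q_i:=B_c^{-1}(A_c(a_i)),\qquad \alpha_i:=q_i+\frac K\gamma\,\psi(r_i).$$
6. Return (1).

Thus $A_c$ is a smoothed counting function of class $c$, $B_c$ is the counting function we want the class to have, and $q_i$ is the new position of $a_i$. Changing $y$ changes every residual and therefore moves the gaps. The term containing $\psi$ is large enough to preserve monotonicity despite this, and small enough to have little effect on the ranks of the unmoved points.

**Proposition 1** *For every admissible sequence there is $n_0$, depending only on $p$ and the sequence, such that the balanced LSPM is well defined and is a CPS of thickness $1/(n+1)$.*

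Proposition 1 makes no assumptions about the data. The parameters are chosen for the asymptotic analysis and are not intended for practical sample sizes.

## 4 Asymptotic efficiency

We use the following assumptions.

**B1** The objects are IID, and their distribution has bounded support and a nonsingular second-moment matrix.

**B2** The distribution of the objects has no atoms. (A constant attribute is allowed.)

**B3** $y_i=w'x_i+\xi_i$, where the $\xi_i$ are IID Gaussian with mean $0$ and variance $\sigma^2>0$, and are independent of the objects.

Probabilities are over the observations and an independent uniform $\tau$.

**Theorem 1** *Assume B1 and B3, and let $(\epsilon_n)$ be admissible. Every RPS satisfies*
$$\mathbb P(D_n>\epsilon_n)\ge(1-o(1))\,\frac{\log(1/(n\epsilon_n^2))}{4n\epsilon_n}.$$

This holds at each individual data distribution, even for an RPS tailored to it.

**Theorem 2** *Assume B1–B3, and let $(\epsilon_n)$ be admissible. The balanced LSPM for $(\epsilon_n)$ satisfies*
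$$\mathbb P(D_n>\epsilon_n)\le(1+o(1))\,\frac{\log(1/(n\epsilon_n^2))}{4n\epsilon_n},\qquad \mathbb P(D_n>\sqrt n\,\epsilon_n)=O(1/n).$$

The balanced LSPM does not know $w$, $\sigma$, or the distribution of the objects. With $\epsilon_n=n^{-3/4}$, for example, it has $D_n\le n^{-3/4}$ except with probability asymptotic to $(\log n)/(8n^{1/4})$. Hence $\sqrt nD_n\to0$ in probability, and the Gaussian limit in Theorem 2 of Vovk et al. (2019a) is replaced by zero.

**Corollary 1** *Assume B1–B3, and let $(\epsilon_n)$ be any positive sequence. An RPS with $\mathbb P(D_n>\epsilon_n)\to0$ exists if and only if $n\epsilon_n/\log n\to\infty$. In that case it can be chosen to be a CPS of thickness $1/(n+1)$.*

Vovk et al. (2019a) consider two more oracles, both with Gaussian outputs. *Oracle II* knows $\sigma$ and uses mean $\hat y$ and variance $(1+g)\sigma^2$. *Oracle III* knows $w$ and $\sigma$ and uses mean $w'x_N$ and variance $\sigma^2$.

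**Theorem 3** *Theorems 1 and 2 remain true, under the same assumptions, when $D_n$ is the distance to Oracle II or Oracle III. In Theorem 2 the balanced LSPM is then replaced by a CPS that uses the parameters known to that oracle.*

### 4.1 Comparison with the LSPM and the Dempster–Hill procedure

Two simple remarks delimit the improvement.

**Remark 1** At the true label, the studentized LSPM cannot be improved in mean. Condition on the unordered set of $N$ distinct observations, assuming (2) is defined. For any RPS, $Q_n(y_N,\tau)$ is conditionally uniform by Lemma 5 below. By Lemma 1, $Q_n^{\rm I}(y_N)$ is an increasing function of $r_N$, so the LSPM couples these two variables monotonically. The monotone coupling minimizes the expectation of every convex function of their difference (Villani 2003, Section 2.2). The gain in Theorem 2 therefore comes from concentrating the error on a rare event.

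**Remark 2** For a CPS of thickness $1/N$, assumption B2 cannot simply be dropped. Suppose all objects are equal and the training labels are distinct. At $y=y_i$ we have $\alpha_N=\alpha_i$, so $Q_n(y_i,1)-Q_n(y_i,0)\ge2/N$. Monotonicity and the thickness then force $Q_n(\cdot,0)$ to jump by at least $1/N$ at each $y_i$. These jumps exhaust its range $[0,n/N]$. The system thus agrees with the Dempster–Hill procedure outside a finite set, and its distance from the oracles is of order $n^{-1/2}$.

## 5 Proofs

A function has *slopes in* an interval if all its difference quotients lie there. Throughout, $n$ is sufficiently large. In Sect. 5.1 the threshold depends only on $p$ and $(\epsilon_n)$. Later, thresholds and constants $C$ may also depend on the data distribution.

### 5.1 Proofs for Sect. 3

We first describe how the residuals depend on the test label.

**Lemma 1** *Suppose the objects span $\mathbb R^p$, $\max_ih_i\le k/N\le1/2$, and $\hat\sigma>0$. Then $y\mapsto r:=r_N$ is an increasing bijection onto $(-\sqrt\nu,\sqrt\nu)$, with inverse*
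$$y=\hat y+\hat\sigma\sqrt{1+g}\;r\sqrt{\frac{\nu-1}{\nu-r^2}}.\tag{4}$$
*For $i\le n$ there are constants $\rho_i$ with $|\rho_i|\le2k/\nu$ such that*
$$\frac{dr_i}{dr}=\frac{\nu\rho_i-rr_i}{\nu-r^2},\qquad r^2+r_i^2\le\nu+2k.\tag{5}$$
*Moreover,*
$$\Bigl|\frac{da_i}{dr}\Bigr|\le3(k+|r|)\quad\text{if }r^2\le2\nu/3,\tag{6}$$
$$|NQ_n^{\rm I}(y)-a_N|\le C\quad\text{for all }y.\tag{7}$$

*Proof* Let $u_i$ be the $i$th column of $I-\bar H$ divided by $\sqrt{1-h_i}$. It is a unit vector, and $r_i=u_i'v$. Put $\rho_i:=u_i'u_N$. The bound on $\rho_i$ follows from $|\bar H_{iN}|\le\sqrt{h_ih_N}$. Also $r^2+r_i^2\le(1+|\rho_i|)\|v\|^2\le\nu+2k$.

Let $e^\circ$ be the residual vector at $y=\hat y$. Its last coordinate is zero, so $e^\circ\perp u_N$, and $\|e^\circ\|^2=(\nu-1)\hat\sigma^2$. Since $1-h_N=1/(1+g)$,
$$e=e^\circ+\frac{y-\hat y}{\sqrt{1+g}}\,u_N,\qquad v=ru_N+\sqrt{\nu-r^2}\,\frac{e^\circ}{\|e^\circ\|}.$$
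These identities give (4), and differentiating $u_i'v$ gives (5). For (6), use $\Phi'(x)\le0.4$, $|x|\Phi'(x)\le0.25$, and $N\le5\nu/4$.

Under the Gaussian model, $v$ is uniform on the sphere of radius $\sqrt\nu$ in a $\nu$-dimensional space, and $r$ is one of its coordinates. By (4), $Q_n^{\rm I}(y)$ is the distribution function of this coordinate evaluated at $r$. The law of the coordinate is within $8/(\nu-4)$ of the standard Gaussian law in total variation (Diaconis and Freedman 1987). This proves (7). □

**Lemma 2** *In Algorithm 1, the functions $A_1,A_2,B_1,B_2,Z$ have slopes in $[\gamma,2\pi_1]$. Each $f_c:=B_c^{-1}\circ A_c$ has slopes in $[1/(3K^5),3K^5]$, and $|q_i|\le5N/\gamma$. If $a_N$ moves by at most $\Delta_0$ and the other $a_i$ by at most $\Delta_1$, then each $f_c$ changes uniformly by at most $(4/\gamma)(\Delta_0/b+\Delta_1)$.*

*Proof* By construction $A_c$ has slopes in $[\pi_c-\omega_c,\pi_c+\omega_c]\subset(0,1]$. Hence $V'\le\pi_2+\pi_1/2\le\pi_1$.

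The supremum defining $B_2$ is finite because $V(s)-\pi_2s$ is bounded and $\pi_2>\gamma$. Since $B_2(t)-\gamma t+M_1$ is the running maximum of $V(t)-\gamma t$, almost everywhere $B_2'\ge\gamma$ and $B_2'\in\{\gamma,V'\}$. Therefore $Z'$ is almost everywhere one of $1-A_0'$, $1-A_0'-\gamma$, and $A_1'$. All three lie in $[\gamma,2\pi_1]$. Taking medians preserves slope bounds, which handles $B_1$. The bound for $f_c$ follows from $2\pi_1/\gamma\le3K^5$ and the fact that $f_0$ is the identity.

Since $|W_c|\le N$, we have $|A_c(a_i)|\le2N$ and $|B_c(0)|\le3N$. This gives $|q_i|\le5N/\gamma$.

Moving $a_N$ changes $\bar W_c$, and hence $A_c$, by at most $\Delta_0/b$. After the other points are moved, the function $\pi_ct+W_c(t)$ lies between the horizontal translates of its previous version by $\pm\Delta_1$. The map taking this function to $A_c$ preserves order and commutes with translations. As $A_c$ has slopes at most 1, it changes by at most $\Delta_1$ more.

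So each $A_c$ changes by at most $x:=\Delta_0/b+\Delta_1$. Then $V$ and $B_2$ change by at most $2x$, $Z$ and $B_1$ by at most $3x$, and $f_c$ by at most $4x/\gamma$. □

**Proof of Proposition 1**

The scores are equivariant under permutations, so R2 holds. Regularity does not depend on $y$, so it suffices to consider regular objects. Fix $i\le n$ and put $d:=\alpha_N-\alpha_i$. We show that $d$ has exactly one zero as a function of $y$, with $d<0$ before it and $d>0$ after it. By (1), this implies R1 and the claim about thickness.

Assume first that $\hat\sigma>0$. Regard $d$ as a locally Lipschitz function of $r$, and let primes denote derivatives in $r$. On the open set where $|d|<N/\gamma$, Lemma 2 gives
$$(r-r_i)^2\le4|\psi(r)-\psi(r_i)|\le44N/K=o(N).\tag{8}$$
Together with (5), this implies $r^2\le2\nu/3$. By (6), $|a_j'|\le3\psi'(r)$ for all $j\le n$. Hence, almost everywhere on this set, Lemma 2 gives
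$$(q_N-q_i)'\ge a_N'\Bigl(\frac1{3K^5}-\frac8{\gamma b}\Bigr)-3\psi'(r)\Bigl(3K^5+\frac8\gamma\Bigr)\ge-\frac{27}\gamma\,\psi'(r).$$
Here we used $a_N'>0$, $1/(\gamma b)=K^6\delta/\log n$, and $K^{11}\delta\to0$.

By (5),
$$\frac{d\psi(r_i)}{dr}\le\frac3\nu\,(K+|r_i|)\bigl(2K+\max(0,-rr_i)\bigr).$$
We always have $|r_i|\le\sqrt\nu$, and if $rr_i<0$, then $|r_i|=o(\sqrt N)$ by (8). So the right-hand side is at most $\psi'(r)/2$. It follows that
$$d'\ge(K/2-27)\,\psi'(r)/\gamma>0.$$
Thus $d$ is strictly increasing near each of its zeros, and so has at most one.

When $|r|$ is at or sufficiently near $\sqrt\nu$, we have $r_i^2\le2K+1$. The term $(K/\gamma)(\psi(r)-\psi(r_i))$ then dominates $|q_N-q_i|\le10N/\gamma$, so $d$ has the sign of $r$. This completes the case $\hat\sigma>0$.

If $\hat\sigma=0$, then $v=\pm\sqrt\nu\,u_N$ according to the sign of $y-\hat y$, and the previous paragraph applies. At $y=\hat y$ all scores are zero. □

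### 5.2 Auxiliary results for Sect. 4

By B1 and Hoeffding's inequality for the entries of the second-moment matrix, there is a constant $\kappa$ such that the event
$$\mathcal R:=\{\text{the objects span }\mathbb R^p\text{ and }\max_ih_i\le\kappa/N\}$$
has probability $1-O(n^{-2})$. In Lemmas 3 and 4 we fix objects in $\mathcal R$, let all $N$ labels follow B3, and compute (2) at the true label. All bounds are uniform in the objects.

**Lemma 3** *There is a set $S\subset\{1,\dots,N\}$ with $|S|\le2N/\log n$ such that, for $T=S$ and for $T=S^c$, the density of $(v_i)_{i\in T}$ is at most $(\log n)^C$ times the standard Gaussian density.*

*Proof* After a linear change of coordinates, $\sum_ix_ix_i'=I$ and $\|x_i\|^2=h_i$. Include each index in $S$ independently with probability $\theta:=1/\log n$. Then $\operatorname{Var}|S|\le N$ and
$$\mathbb E\Bigl\|\sum_{i\in S}x_ix_i'-\theta I\Bigr\|_F^2\le\sum_ih_i^2\le\kappa^2/N.$$
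By Chebyshev's inequality we can choose $S$ with $\theta N/2\le|S|\le2\theta N$ such that $\sum_{i\notin T}x_ix_i'\succeq(\theta/2)I$ for both choices of $T$.

Let $k:=|T|$, and let $\Sigma$ be the $T\times T$ block of $I-\bar H$. Then $\Sigma\preceq I$ and
$$\det\Sigma=\det\sum_{i\notin T}x_ix_i'\ge(\theta/2)^p.$$
The vector $\Sigma^{-1/2}(v_i)_{i\in T}$ is distributed as $k$ coordinates of a uniform point on the sphere of radius $\sqrt\nu$ in $\mathbb R^\nu$. Its density is
$$\phi_k(x)\,\frac{\chi_{\nu-k}(\nu-\|x\|^2)}{\chi_\nu(\nu)}\le C\sqrt{\frac{\nu}{\nu-k}}\;\phi_k(x),$$
where $\phi_k$ is the standard Gaussian density, $\chi_j$ is the density of $\chi^2_j$, and the inequality follows from Stirling's formula. It remains to use $\nu-k\ge\theta N/3$, the determinant bound, and $\phi_k(\Sigma^{-1/2}x)\le\phi_k(x)$. □

For a set $T$ of indices put
$$W_T(t):=\#\{i\in T:a_i\le t\}-\frac{|T|}N\operatorname{med}(0,t,N).$$
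Define $W_T^*$ in the same way from $a_i^*:=N\Phi(v_i)$. By Lemma 3, we may bound the probability of an event involving only $(a_i^*)_{i\in S}$, or only $(a_i^*)_{i\in S^c}$, as if these points were IID uniform on $[0,N]$, at the cost of a factor $(\log n)^C$.

**Lemma 4** *For each fixed $T$, with probability $1-O(n^{-2})$, we have $\sup|W_T-W_T^*|\le C\log n$ and*
$$|W_T(t)-W_T(s)|\le C\Bigl(\sqrt{\tfrac{|T|}N\,|t-s|\log n}+\log n\Bigr)\quad\text{for all }s,t\in\mathbb R.\tag{9}$$

*Proof* Splitting $T$ in two, we may assume $T\subset S$ or $T\subset S^c$. For IID uniform points, Bernstein's inequality and a union bound give (9) for $W_T^*$ and all integers $s,t\in[0,N]$, with probability $1-O(n^{-3})$. Lemma 3 transfers this to the $a_i^*$. On this event every unit interval contains $O(\log n)$ of the points, so the bound extends to all real $s,t$. Finally, $|a_i-a_i^*|\le C$ because $h_i\le\kappa/N$ and $x\Phi'(x)$ is bounded. Both claims follow. □

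Taking $T$ to be the set of all indices, (9) implies:
$$\text{every interval of length }x\text{ contains at most }2x+C\log n\text{ of the }a_i.\tag{10}$$

The next lemma is the classical completeness argument (Halmos 1946).

**Lemma 5** *Let $Q$ be an RPS. If $N$ distinct observations are presented in uniformly random order, then $Q_n(y_N,\tau)$ is uniform on $[0,1]$.*

*Proof* Apply R2 to the distribution giving these observations weights $\theta_1,\dots,\theta_N$. The probability that $Q\le u$ is a homogeneous polynomial of degree $N$ in the weights. It agrees with $u(\theta_1+\dots+\theta_N)^N$ on the simplex, and hence identically. Compare the coefficients of $\theta_1\cdots\theta_N$. □

### 5.3 Proof of Theorem 1

Put $\ell:=8M^2/L$. Choose $J:=\lfloor N/(2\ell)\rfloor$ disjoint half-open intervals $I_j\subset[N/4,3N/4]$ of length $\ell$. By (3), $e^L\le J\le N$. Let $N_j$ be the number of $a_i$ in $I_j$, computed at the true label.

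*Step 1: some interval is overcrowded.* Fix $\eta\in(0,1)$ and objects in $\mathcal R$. We use two known inequalities.

- If $Y$ is binomial with parameters $(m,\theta)$, $\theta\le1/4$, and $k$ is an integer in $[m\theta,m]$, then $\mathbb P(Y\ge k)\ge1-\Phi\bigl((k-m\theta)/\sqrt{m\theta(1-\theta)}\bigr)$ (Slud 1977).
- Multinomial counts satisfy $\mathbb P(Y_j\le k_j\text{ for all }j)\le\prod_j\mathbb P(Y_j\le k_j)$ (Mallows 1968).

Consider $|S^c|=(1-o(1))N$ IID uniform points on $[0,N]$. Since $4M/\sqrt\ell=\sqrt{2L}$, the count in a given $I_j$ exceeds its mean by at least $4(1-\eta)M$ with probability at least $e^{-(1-\eta)L}$. The probability that no count does so is at most $\exp(-e^{\eta L})$, which is smaller than any power of $1/n$.

Lemmas 3 and 4 transfer this conclusion to the points $a_i$ with $i\in S^c$. By (9), the points with $i\in S$ contribute $|S|\ell/N+O(\sqrt\ell+\log n)$ to each $N_j$, and this error is $o(M)$. Therefore, with probability $1-O(n^{-2})$,
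$$\max_jN_j\ge\ell+(4-5\eta)M.\tag{11}$$

*Step 2: selecting such an interval stably.* Let $I_j^{-x}$ be $I_j$ shortened by $x$ at both ends (possibly empty), and put
$$Y_j:=\inf_{x\ge0}\bigl(\#\{i:a_i\in I_j^{-x}\}+4x\bigr).$$
Always $Y_j\le N_j$, and (10) implies $Y_j\ge N_j-C\log n$. If one point moves arbitrarily and the others move by at most $\Delta$, then $Y_j$ changes by at most $1+4\Delta$, as one sees by replacing $x$ with $x+\Delta$.

Let $\beta:=\sqrt{(\log n)/M}\to0$ and
$$\lambda_j:=\mathbf 1_{\mathcal R}\,\frac{e^{\beta Y_j}}{\sum_ke^{\beta Y_k}}.$$
These weights are symmetric functions of the $N$ observations. On $\mathcal R$ their entropy is at most $\log J$, which gives $\sum_j\lambda_jY_j\ge\max_jY_j-(\log J)/\beta$. Since $(\log J)/\beta=o(M)$, exchangeability and (11) yield
$$N\,\mathbb E\sum_j\lambda_j\mathbf 1\{a_N\in I_j\}=\mathbb E\sum_j\lambda_jN_j\ge\ell+(4-6\eta)M.\tag{12}$$

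*Step 3: the contribution of accurate predictions.* Let $\mathcal B:=\{D_n>\epsilon\}$. Outside $\mathcal B$, the relation $a_N\in I_j$ and (7) force $NQ_n(y_N,\tau)$ into a fixed interval of length $\ell+2M+O(1)$. The observations are almost surely distinct, so by Lemma 5 the variable $Q_n(y_N,\tau)$ is uniform and independent of $\lambda_j$. Hence the complement of $\mathcal B$ contributes at most $\ell+2M+O(1)$ to the left-hand side of (12).

*Step 4: the contribution of inaccurate predictions.* The events $\mathcal B$ and $\mathcal R$ belong to $\mathcal F:=\sigma(z_1,\dots,z_n,x_N,\tau)$. Let $\lambda_j^\circ$ be the weight computed with the test label for which $r=0$. It is $\mathcal F$-measurable, and $\sum_j\lambda_j^\circ\le1$.

If $a_N\in I_j$, then $|r|\le1$. By (6), every other $a_i$ is then within $3(\kappa+1)$ of its value at $r=0$. So every $Y_k$ is within a constant of its value at $r=0$, and $\lambda_j\le e^{C\beta}\lambda_j^\circ$.

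Gaussian and chi-square tail bounds show that, on $\mathcal R$ and outside an $\mathcal F$-measurable event of probability $O(n^{-2})$,
$$|\hat y-w'x_N|\le\sigma n^{-1/4},\qquad|\hat\sigma/\sigma-1|\le n^{-1/4}.$$
In this case (4) shows that $(y-w'x_N)/\sigma=r+o(1)$, with derivative $1+o(1)$, uniformly in $|r|\le1$. The conditional density of $a_N$ given $\mathcal F$ is therefore $(1+o(1))/N$ on $[N/4,3N/4]$. It follows that $\mathcal B$ contributes at most $(1+o(1))\,\ell\,\mathbb P(\mathcal B)+o(1)$ to (12).

Combining the two contributions gives $\mathbb P(\mathcal B)\ge(2-7\eta)M/\ell$ for large $n$. Since $2M/\ell=\delta$ and $\eta$ is arbitrary, the theorem follows. □

### 5.4 Proof of Theorem 2

Fix distinct objects in $\mathcal R$. They are regular because $K\to\infty$. We write $\approx$ for equality up to a uniform $O(M/K^2)$. The choice of parameters ensures that
$$\sqrt{b\log n},\quad K^6\log n,\quad\delta b,\quad1/\gamma\quad\text{are all }O(M/K^2).\tag{13}$$
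Such errors are negligible compared with the gaps $M/K$ between $M,M_1,M_2,M_3$.

Put $R:=\sqrt{2\log N}$, and call a test label *central* if $|r|\le R$. By (7), $Q_n^{\rm I}$ is within $O(1/N)$ of 0 and 1 at the two ends of the central range. By monotonicity, restricting the supremum in $D_n$ to central labels changes it by $O(1/N)$.

Split the union of classes 0 and 1 into its part $T_1$ inside $S$ and its part $T_2$ outside $S$. Let $\mathcal E_1$ be the event that the true label is central and the conclusions of Lemma 4 hold for $T_1$, $T_2$, and each class. By Lemma 4 and (7), $\mathbb P(\mathcal E_1)=1-O(1/n)$.

We work on $\mathcal E_1$. By (6), replacing the true label by any central label moves each $a_i$, $i\le n$, by $O(\log n)$. By (10), each $W_c$ then changes by $O(\log n)$. Thus (9) for the classes, and (10), hold for all central labels simultaneously, with a larger $C$. All estimates below are uniform over these labels.

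*Step 1: the positions $q_i$ are evenly spread.* By (9),
$$|\bar W_c'|=O\bigl(\sqrt{\pi_c}\,K^2\delta+K^4\delta^2\bigr)\le\omega_c.$$
The supremum defining $A_c$ is therefore attained at $s=t$. With $W:=W_0+W_1$, we obtain for all real $t$
$$A_c(t)\approx\pi_ct+W_c(t),\qquad V(t)\approx\pi_2t-W(t).\tag{14}$$
Since $W_c$ vanishes outside $(0,N)$, it follows that $F_c\approx\operatorname{med}(0,A_c,m_c)$. Hence
$$\#\{i\text{ in class }c:q_i\le t\}=F_c\bigl(A_c^{-1}(B_c(t))\bigr)\approx\operatorname{med}(0,B_c(t),m_c).\tag{15}$$
Let $G(t):=\#\{i:q_i\le t\}$. On $[0,N]$ we have $F_0\approx A_0$, so (15) gives
$$G(t)-t\approx\operatorname{med}(0,B_1(t),m_1)-Z(t).$$

By (14), $B_2(0)\approx-M_1$, which gives $Z(0)\approx0$. Also $B_2(N)\ge V(N)-M_1\approx m_2-M_1$, which gives $Z(N)\le m_1+M_1+O(M/K^2)$. As $Z$ is increasing, its values on $[0,N]$ are within $M_1+O(M/K^2)$ of the interval $[0,m_1]$. By definition $|B_1-Z|\le M_1$. Therefore
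$$|G(t)-t|\le M_1+O(M/K^2),\qquad t\in[0,N].\tag{16}$$

*Step 2: unmoved test points receive accurate predictions.* Suppose $q_N=a_N$. Then $\alpha_i-\alpha_N$ and $q_i-q_N$ have the same nonzero sign, except possibly in three cases:

- $i$ is in class 0 and $a_i=a_N$;
- $|r_i|>R$, so that $a_i$ is within 1 of $0$ or $N$;
- $i$ is in class 1 or 2, and $|q_i-q_N|\le2K\psi(R)/\gamma$.

By (10), the first two cases cover $O(\log n)$ indices. By (15) and Lemma 2, the number of indices in the third is
$$O\bigl(\pi_1K\psi(R)/\gamma+M/K^2\bigr)=O(K^6\log n+M/K^2).$$
Hence $NQ_n(y,\tau)\approx G(a_N)$. By (7) and (16), if $q_N=a_N$ for all central labels, then
$$D_n\le\frac{M_1+O(M/K^2)}N<\epsilon.$$
This applies whenever the test object is in class 0.

*Step 3: class 1 rarely moves.* Let $\mathcal E_2$ be the event that, at the true label and for all $0\le s\le t\le N$,
$$W(t)-W(s)\le(\pi_2-\gamma)(t-s)+\begin{cases}M_2&\text{if }s=0\text{ or }t=N,\\2M_2&\text{otherwise.}\end{cases}\tag{17}$$
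On $\mathcal E_1\cap\mathcal E_2$, relations (14) and (17) give, for all central labels and $t\in[0,N]$,
$$|B_2(t)-V(t)|\le M_1,\qquad-M_1\le V(t)\le m_2+M_1.$$
It follows that $|A_1-Z|=|\operatorname{med}(0,B_2,m_2)-V|\le M_1$ on $[0,N]$. So $B_1=A_1$ there, and Step 2 applies to class 1 as well.

We now bound $\mathbb P(\mathcal E_1\setminus\mathcal E_2)$. Write $W=W_{T_1}+W_{T_2}$. Since $|T_1|\le2N/\log n$, (9) gives
$$W_{T_1}(t)-W_{T_1}(s)\le C(\sqrt{t-s}+\log n)\le\gamma(t-s)+O(1/\gamma+\log n).$$
Take an equally spaced grid on $[0,N]$, including both endpoints, with mesh in $[b/2,b]$. Round $s$ down and $t$ up to the grid. By (9) and (13), a violation of (17) produces grid points $s<t$ with
$$W^*_{T_2}(t)-W^*_{T_2}(s)>(\pi_2-2\gamma)(t-s)+x,\tag{18}$$
where either $x=2M_3$, or $x=M_3$ and one of $s=0$, $t=N$ holds.

For IID uniform points, the left-hand side of (18) is a binomial variable minus its mean, and that mean is at most $t-s$. Put $\theta:=2(1+4/K)\delta$. Then
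$$\frac{e^\theta-1-\theta}{\theta}\le\pi_2-2\gamma-\frac\delta{2K},\qquad2\theta M_3=L\Bigl(1+\frac4K\Bigr)\Bigl(1-\frac3K\Bigr)\ge L+\frac L{2K}.$$
Chernoff's bound shows that (18) has probability at most $\exp(-\theta x-\delta^2(t-s)/K)$. With one endpoint fixed, the sum of $\exp(-\delta^2(t-s)/K)$ over the other is at most $2K/(\delta^2b)\le1$. The grid has $O(N/b)=O(e^L\log^2n)$ points. By Lemma 3 and $L/K\ge2c_0(\log n)^{19/20}$,
$$\mathbb P(\mathcal E_1\setminus\mathcal E_2)\le(\log n)^C\bigl(e^{-L/(2K)}+e^{-L/2}\bigr)=o(K^{-3}).$$

Now average over the objects, which are almost surely distinct by B2. Given their unordered set, the test object is in class $c$ with probability $\pi_c$. Thus
$$\mathbb P(D_n>\epsilon)\le\pi_2+\pi_1\,o(K^{-3})+O(1/n)=(1+o(1))\,\delta.$$

*Step 4: a bound for all classes.* On $\mathcal E_1$, all $W_c$ are $O(\sqrt{n\log n})$, and so is $M$. By (14) and the definitions, both $A_c(t)$ and $B_c(t)$ equal $\pi_ct+O(\sqrt{n\log n})$ on $[0,N]$. Lemma 2 gives
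$$\Delta:=\max_i|q_i-a_i|=O(\sqrt{n\log n}/\gamma).$$
Whenever $|a_i-a_N|>2\Delta$, the difference $\alpha_i-\alpha_N$ has the sign of $a_i-a_N$. By (9), $NQ_n(y,\tau)=a_N+O(\sqrt{n\log n}/\gamma)$. So on $\mathcal E_1$,
$$D_n=O\bigl(K^2\sqrt n\,\epsilon/\sqrt{\log n}\bigr)=o(\sqrt n\,\epsilon).\qquad\square$$

### 5.5 Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1**

If $n\epsilon_n/\log n\to\infty$, apply Theorem 2 to $\min(\epsilon_n,n^{-3/4})$.

Conversely, suppose $u_n:=\mathbb P(D_n>\epsilon_n)\to0$ while $n\epsilon_n/\log n$ is bounded along a subsequence. Put $k_n:=\min(u_n^{-1/2},\log n)\to\infty$. The sequence $k_n(\log n)/n$ is admissible and eventually exceeds $\epsilon_n$ along the subsequence. There Theorem 1 gives $u_n\ge(1-o(1))/(4k_n)$, which contradicts $u_n\le k_n^{-2}$. □

**Proof of Theorem 3**

For Oracle II, replace $v$ in (2) by $e/\sigma$. For Oracle III, take $r_i:=v_i:=(y_i-w'x_i)/\sigma$ and $\rho_i:=0$. In both cases omit the clause about $e=0$ from Algorithm 1.

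Now $r$ ranges over $\mathbb R$, the oracle outputs exactly $a_N/N$, and $dr_i/dr=\rho_i$. So (6) and (7) hold for all $r$. In the proof of Proposition 1, (8) gives
$$\frac{d\psi(r_i)}{dr}\le\frac{2K}\nu\bigl(K+|r|+\sqrt{44N/K}\bigr)\le\frac{\psi'(r)}2,$$
and $d\to\pm\infty$ as $r\to\pm\infty$ because $|\rho_i|<1$. Hence the modified system is a CPS.

Lemma 3 holds because $(v_i)_{i\in T}$ is centred Gaussian with covariance $\Sigma$ or $I$. In Step 4 of Sect. 5.3, formula (4) becomes $y=\hat y+\sigma\sqrt{1+g}\,r$ or $y=w'x_N+\sigma r$, and the density estimate is unchanged. The proofs use no other properties of the residuals. □

## 6 Conclusion

For Gaussian linear regression with bounded, non-atomic, nondegenerate IID objects, this paper finds the asymptotically exact trade-off between the accuracy of an exactly valid predictive distribution and the probability of attaining it, over the admissible range. An error of order $n^{-1/2}$ can be avoided for almost all test objects, while accuracy $O((\log n)/n)$ cannot be reached with probability tending to one.

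The following questions remain open.

- Admissibility excludes $\epsilon\asymp(\log n)/n$ and $\epsilon=n^{-1/2-o(1)}$. What are the sharp constants at these two ends?
- Theorem 1 uses exact validity through Lemma 5. How much calibration error is needed to remove the barrier?
- Can a simpler construction give a visible gain over the LSPM at moderate sample sizes?
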